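# A One-Step Proof of the Reach-avoid Supermartingale Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Žikelić, Lechner, Henzinger and Chatterjee that a reach-avoid supermartingale (RASM) certifies a lower bound on the probability of reaching a target set while avoiding an unsafe set. We prove the theorem at full strength by examining one transition from one state. The state is chosen so that the certificate underestimates the rescaled failure probability by almost as much as possible, and the expected decrease condition then gives a contradiction. The argument is an instance of the classical maximum principle. It uses no martingales, stopping times, discounting or limits in the time horizon. Its only probabilistic input is the first-step equation, which we derive from Tonelli's theorem.

## Introduction

A *reach-avoid constraint* asks a stochastic system to enter a target set before it enters an unsafe set, with probability at least $p$. Žikelić et al. (2023a) introduced *reach-avoid supermartingales (RASMs)* as certificates for such constraints over the infinite time horizon. Their main theorem (Theorem 1 there and here) states that these certificates are sound. It underlies their learning algorithm, as well as later work on compositional policies (Žikelić et al. 2023b), logarithmic certificates (Badings et al. 2025) and parametric models (Mallik and Žikelić 2026).

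A trajectory can violate the constraint in two ways: it can become unsafe, or it can wander forever without reaching the target. The original proof treats these separately. It builds a stopped process and verifies that this process is a supermartingale. It then excludes endless wandering with a theorem on ranking supermartingales, and bounds the probability of becoming unsafe with a maximal inequality.

**Contributions.** We show that the two kinds of failure need not be separated. Their total probability is a bounded function of the initial state, and outside the target and unsafe sets it equals its own average over successor states. An RASM, in contrast, exceeds its average by at least $\epsilon$. So wherever an RASM underestimates the rescaled failure probability, it underestimates it by at least $\epsilon$ more at some successor. This is impossible at a state where the error is within $\epsilon$ of its supremum. The resulting proof is one paragraph long. The theorem and the maximum principle are both known, and our contribution is this direct proof of the former.

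## Related Work

**Martingale proofs** The proof of Žikelić et al. (2023a) invokes the supermartingale convergence theorem, the termination theorem of Chakarov and Sankaranarayanan (2013) and the maximal inequality of Ville (1939). The same division into termination and level crossing appears in recent extensions (Xia and Cosner 2026; arXiv:2612.19033). The argument can be shortened by summing the drift inequality up to a truncated exit time, as is standard for Markov chains (Meyn and Tweedie 1993). That version still needs a stopped process, a proof that the exit time is almost surely finite, and a passage to the limit.

**Bellman equations and fixed points** The dynamic programming description of reach-avoid probabilities is standard (Summers and Lygeros 2010). Takisaka et al. (2018) and Mazouz, Laurenti and Lahijanian (2026) justify certificates through fixed points and dynamic programming.

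The work closest to ours is that of Xue (2024) and Cao et al. (2025). Xue obtains lower bounds from Bellman inequalities in two ways. The first assumes that the system almost surely reaches the target or the unsafe set, iterates the inequality and shows that the remainder vanishes in the limit. The second uses a discounted Bellman equation, whose unique bounded solution lies below the reach-avoid probability. Cao et al. (Corollary 2) show that, for an RASM $V$, the function $1-(1-p)V$ satisfies a variant of the discounted condition, which gives another route to Theorem 1. Relatedly, Kura, Unno and Tsukada (2026) obtain lower bounds by using ranking supermartingales to prove that a fixed point is unique.

We share with these works the idea of comparing a certificate with the exact probability. Our comparison, however, needs no prior termination or uniqueness result and no auxiliary discounted problem.

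**Maximum principles** Testing a strict inequality at an extremal point is the textbook proof of the weak maximum principle for elliptic equations (Gilbarg and Trudinger 1983, Section 3.1). Bounding a supremum in terms of itself is equally familiar in dynamic programming (Blackwell 1965). We borrow this device. To our knowledge, it has not previously been used to prove Theorem 1 directly.

## Preliminaries

We work in the setting of Žikelić et al. (2023a). Under a fixed policy $\pi:\mathcal X\to\mathcal U$, the state evolves according to
$$\mathbf x_{k+1}=f(\mathbf x_k,\pi(\mathbf x_k),\omega_k),\qquad k\in\mathbb N_0,$$
where $f:\mathcal X\times\mathcal U\times\mathcal N\to\mathcal X$ and the disturbances $\omega_k\in\mathcal N$ are independent with common distribution $d$. We write $\mathbb P_{\mathbf x}$ for the law of the trajectory that starts in $\mathbf x$. The random successor of $\mathbf x$ is denoted by
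$$\mathbf x'=f(\mathbf x,\pi(\mathbf x),\omega),\qquad\omega\sim d,$$
and $\mathbb E_\omega$ is the expectation over this single disturbance.

**Assumptions** The sets $\mathcal X,\mathcal U,\mathcal N$ are Borel subsets of Euclidean spaces, and $f$ and $\pi$ are Borel measurable. The original setting also takes $\mathcal X$ to be compact and $f$ to be Lipschitz continuous. We use neither property.

**Probabilistic reach-avoid problem** We are given an initial set $\mathcal X_0\subseteq\mathcal X$, a threshold $p\in[0,1)$, and disjoint Borel sets $\mathcal X_t,\mathcal X_u\subseteq\mathcal X$ of target and unsafe states. Let $\mathrm{ReachAvoid}(\mathcal X_t,\mathcal X_u)$ be the event that, for some $k\in\mathbb N_0$, we have $\mathbf x_k\in\mathcal X_t$ and $\mathbf x_0,\dots,\mathbf x_k\notin\mathcal X_u$. Define the *failure probability*
$$q(\mathbf x)=1-\mathbb P_{\mathbf x}\big[\mathrm{ReachAvoid}(\mathcal X_t,\mathcal X_u)\big].$$
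The problem is to certify that $q\le 1-p$ on $\mathcal X_0$.

The function $q:\mathcal X\to[0,1]$ is Borel measurable, vanishes on $\mathcal X_t$, and satisfies the *first-step equation*
$$q(\mathbf x)=\mathbb E_\omega[q(\mathbf x')]\qquad\text{for all }\mathbf x\notin\mathcal X_t\cup\mathcal X_u.\tag{1}$$
Indeed, a trajectory from such a state fails exactly when its continuation from the next state fails. These standard facts hold for every system and involve no certificate. We verify them in the Appendix.

## Theoretical Results

We first recall the certificate, and then state and prove the theorem. Throughout, we set $\lambda=\frac1{1-p}$.

**Reach-avoid supermartingales** An RASM is small on initial states and large on unsafe states. Outside the target, it drifts downwards as long as its value is at most $\lambda$.

**Definition 1** (Žikelić et al. 2023a). An *RASM* for $\mathcal X_t$, $\mathcal X_u$ and $p$ is a continuous function $V:\mathcal X\to\mathbb R$ with the following properties.

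1. *Nonnegativity condition.* $V\ge0$ on $\mathcal X$.
2. *Initial condition.* $V\le1$ on $\mathcal X_0$.
3. *Safety condition.* $V\ge\lambda$ on $\mathcal X_u$.
4. *Expected decrease condition.* For some $\epsilon>0$, the inequality $V(\mathbf x)\ge\mathbb E_\omega[V(\mathbf x')]+\epsilon$ holds whenever $\mathbf x\notin\mathcal X_t$ and $V(\mathbf x)\le\lambda$.

**Certifying reach-avoid constraints** We prove the theorem by showing that $V$ dominates $\lambda q$ on the whole state space.

**Theorem 1.** *Let $p\in[0,1)$, and let $V$ be an RASM for $\mathcal X_t$, $\mathcal X_u$ and $p$. Then*
$$\mathbb P_{\mathbf x_0}\big[\mathrm{ReachAvoid}(\mathcal X_t,\mathcal X_u)\big]\ge p\qquad\text{for all }\mathbf x_0\in\mathcal X_0.$$

*Proof.* Let $g=\lambda q-V$ and $M=\sup_{\mathcal X}g$. Since $q\le1$ and $V\ge0$, we have $M\le\lambda<\infty$. Suppose that $M>0$, and choose a state $\mathbf x$ with $g(\mathbf x)>\max\{0,M-\epsilon\}$. Then
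$$0\le V(\mathbf x)<\lambda q(\mathbf x)\le\lambda.$$
Thus $\mathbf x\notin\mathcal X_t$ because $q(\mathbf x)>0$, and $\mathbf x\notin\mathcal X_u$ because $V(\mathbf x)<\lambda$. Both eq. (1) and the Expected decrease condition therefore apply at $\mathbf x$, and they give
$$g(\mathbf x)\;\le\;\lambda\,\mathbb E_\omega[q(\mathbf x')]-\mathbb E_\omega[V(\mathbf x')]-\epsilon\;=\;\mathbb E_\omega[g(\mathbf x')]-\epsilon\;\le\;M-\epsilon.$$
This contradicts the choice of $\mathbf x$. Hence $M\le0$, that is,
$$q\le(1-p)\,V\quad\text{on }\mathcal X.\tag{2}$$
By the Initial condition, $q\le1-p$ on $\mathcal X_0$. $\square$

**Use of the hypotheses** The expectations in the proof are finite, since $0\le q\le 1$ and $0\le\mathbb E_\omega[V(\mathbf x')]\le V(\mathbf x)$ at the chosen state. The supremum need not be attained, and $V$ only needs to be Borel measurable. Expected decrease is used only where $V<\lambda$, so the proof also covers the variant of Definition 1 in Badings et al. (2025). The Initial condition plays no role in eq. (2).

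**Comparison to earlier proofs** The martingale proof uses $\epsilon>0$ to show that the system almost surely leaves the region $\{V<\lambda\}\setminus\mathcal X_t$. The discounted proof uses it to choose a discount factor. Here it only provides the room to choose a state that nearly maximizes $g$. Trajectories that wander forever need no argument of their own, because $q$ already counts them as failures.

**Probabilistic safety** Žikelić et al. (2023a) also discuss a safety variant, separate from Theorem 1, in which Definition 1 is taken with $\mathcal X_t=\emptyset$ and $\epsilon=0$. The function $V$ is then a stochastic barrier function (Prajna, Jadbabaie and Pappas 2007), and $\mathcal X_u$ is reached from $\mathcal X_0$ with probability at most $1-p$. The same supremum argument proves this, with a discount factor supplying the missing strictness. Details are in the Appendix.

**Extension to $p=1$ and $\mathcal X_u=\emptyset$** Suppose that there are no unsafe states, and that $V\ge0$ decreases in expectation by at least $\epsilon>0$ on all of $\mathcal X\setminus\mathcal X_t$. Then conditions 1, 3 and 4 hold for every $p<1$, and hence so does eq. (2). This forces $q=0$, which recovers the probability 1 reachability guarantee of ranking supermartingales (Chakarov and Sankaranarayanan 2013; Lechner et al. 2022).

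## Conclusion

We proved the soundness of RASMs by comparing the certificate with the failure probability at a state where their difference is almost extremal. The proof needs only the first-step equation and the fact that an average does not exceed a supremum. It would be interesting to know whether certificates for richer temporal properties admit equally short proofs.

# Appendix

## The First-step Equation

We use Tonelli's theorem: for a nonnegative measurable function on a product of two probability spaces, the integral over one variable is measurable in the other, and the iterated integral equals the integral over the product.

Let $J(\mathbf x;\omega_0,\omega_1,\dots)$ be $0$ if the trajectory from $\mathbf x$ with these disturbances lies in $\mathrm{ReachAvoid}(\mathcal X_t,\mathcal X_u)$, and $1$ otherwise. Each $\mathbf x_k$ is a Borel function of $(\mathbf x,\omega_0,\dots,\omega_{k-1})$. The set $\{J=0\}$ is a countable union of finite intersections of sets of the form $\{\mathbf x_k\in\mathcal X_t\}$ and $\{\mathbf x_j\notin\mathcal X_u\}$, so $J$ is jointly measurable. Its integral over the disturbances is $q(\mathbf x)$, so $q$ is Borel measurable.

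If $\mathbf x\in\mathcal X_t$, then $\mathbf x\notin\mathcal X_u$, so the constraint is met at time $0$ and $q(\mathbf x)=0$. If $\mathbf x\notin\mathcal X_t\cup\mathcal X_u$, then by the definition of the event,
$$J(\mathbf x;\omega_0,\omega_1,\dots)=J\big(f(\mathbf x,\pi(\mathbf x),\omega_0);\omega_1,\omega_2,\dots\big).$$
The sequence $(\omega_1,\omega_2,\dots)$ is independent of $\omega_0$ and has the same law as $(\omega_0,\omega_1,\dots)$. Integrating first over it and then over $\omega_0$ gives eq. (1). $\square$

## Proof of the Safety Variant

This section is not needed for Theorem 1. Let $V$ satisfy Definition 1 with $\mathcal X_t=\emptyset$ and $\epsilon=0$, and let $\tau\in\mathbb N_0\cup\{\infty\}$ be the first time at which the trajectory is in $\mathcal X_u$. Fix $\beta\in(0,1)$, and let $s_\beta(\mathbf x)$ be the expectation of $\beta^\tau$ under $\mathbb P_{\mathbf x}$, where $\beta^\infty=0$. If $\mathbf x\notin\mathcal X_u$, deleting the first state of the trajectory lowers $\tau$ by one. As in the previous section, $s_\beta$ is therefore Borel measurable and satisfies $s_\beta(\mathbf x)=\beta\,\mathbb E_\omega[s_\beta(\mathbf x')]$ outside $\mathcal X_u$.

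Let $g=\lambda s_\beta-V$ and $M=\sup_{\mathcal X}g\le\lambda$. At any state with $g(\mathbf x)>0$ we have $V(\mathbf x)<\lambda$. Hence $\mathbf x\notin\mathcal X_u$ and $V(\mathbf x)\ge\mathbb E_\omega[V(\mathbf x')]\ge\beta\,\mathbb E_\omega[V(\mathbf x')]$, which gives
$$g(\mathbf x)\le\beta\,\mathbb E_\omega[g(\mathbf x')]\le\beta M.$$
If $M$ were positive, this would imply $M\le\beta M$, which is false. Thus $s_\beta\le(1-p)V$ on $\mathcal X$. Letting $\beta\uparrow1$, monotone convergence yields $\mathbb P_{\mathbf x_0}[\tau<\infty]\le(1-p)V(\mathbf x_0)\le1-p$ for all $\mathbf x_0\in\mathcal X_0$. $\square$
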